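# A short proof of subsequential convergence of the combined homotopy interior point method under the Su–Li–Xu conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Su, Li and Xu for nonlinear programming on unbounded sets. Under their assumptions, almost every starting point yields a bounded homotopy path whose parameter tends to zero and whose limit points all solve the Karush-Kuhn-Tucker system. A first-order argument and a Slater-type estimate replace the original analysis of boundary cases. An example shows that their conclusion must be understood in terms of limit points, since the path need not have a limit. We also show that their assumptions exclude equality constraints and force the feasible set to be convex, and we give weaker assumptions that admit non-convex sets.

**Keywords:** homotopy method; nonlinear programming; unbounded sets; solutions at infinity

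## 1 Introduction

Let $f$, $u_1,\dots,u_m$ and $v_1,\dots,v_l$ be real $C^3$ functions on $R^n$. We study the problem

$$\min f(x)\quad\text{s.t.}\quad u(x)\le 0,\quad v(x)=0. \tag{1}$$

Its Karush-Kuhn-Tucker (K-K-T) system is

$$\begin{aligned}&\nabla f(x)+\nabla u(x)y+\nabla v(x)z=0,\qquad v(x)=0,\\ &Yu(x)=0,\qquad u(x)\le0,\qquad y\ge0.\end{aligned}\tag{2}$$

Here $Y=\operatorname{diag}(y)$, and the columns of $\nabla u$ and $\nabla v$ are the gradients of the constraints.

Solving equations by following a curve supplied by Sard's theorem goes back to Kellogg, Li and Yorke [1] and to Chow, Mallet-Paret and Yorke [2]. The combined homotopy interior point method applies this idea to (2), for convex problems in [3] and for non-convex problems in [4, 5]. Unbounded sets were treated for variational inequalities in [6, 7], where [7] assumes that there is no solution at infinity. Su, Li and Xu [8, Theorem 2.1] combined that assumption with the homotopy of [5]. Related conditions were later used for fixed point problems [9].

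The only proof of their theorem known to us is the one in [8]. It bounds $x$ by a chain of inequalities and bounds $z$ by a separate argument. It then excludes the possible boundary limits of the path, treating the limiting parameter values $\lambda^*=1$, $0<\lambda^*<1$ and $\lambda^*=0$ in turn.

Our starting point is that the inequalities in their assumption (A₅) become equalities at $\zeta=x$, so the first-order condition for an extremum applies there. This lets us absorb the auxiliary terms of the homotopy into the multipliers. One equation then bounds both $x$ and the multipliers, uniformly in $\lambda$, and no boundary cases remain. The other ingredients are known. The level-set description of the path follows [1], and the use of solutions at infinity follows [7, 8]. The multiplier estimate adapts the classical bound from a Slater point (see, for example, [10]).

Two points about the statement need care.

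- The theorem in [8] says that the path "tends to a point", while its proof examines limit points. We prove that limit points exist and that all of them solve (2). Convergence to a single point is false in general (Example 3.1), but holds for real analytic data (Theorem 3.1).
- The assumptions of [8] imply that $l=0$ and that the feasible set is convex. We derive these facts and do not assume them. Theorem 2.2, a supplement that the main proof does not use, covers non-convex sets.

## 2 Main results

Write $R^m_+$ and $R^m_{++}$ for the nonnegative and positive orthants, and put

$$X=\{x:u(x)\le0,\ v(x)=0\},\qquad X^0=\{x\in X:u(x)<0\},\qquad B(x)=\{i:u_i(x)=0\}.$$

Let $\xi_i,\eta_j:R^n\to R^n$ be $C^2$ maps, forming the columns of matrices $\xi$ and $\eta$. Let $w=(x,y,z)$ and $y^2=(y_1^2,\dots,y_m^2)^T$. A starting point is a point $w^{(0)}=(x^{(0)},y^{(0)},0)$ with $x^{(0)}\in X^0$ and $y^{(0)}\in R^m_{++}$. The homotopy of [5, 8] is

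$$H(w,w^{(0)},\lambda)=\begin{pmatrix}(1-\lambda)[\nabla f+\nabla u\,y+\lambda\xi y^2]+[(1-\lambda)\nabla v+\lambda\eta]z+\lambda(x-x^{(0)})\\ v(x)\\ Yu(x)-\lambda Y^{(0)}u(x^{(0)})\end{pmatrix},\tag{3}$$

where the functions in the first row are evaluated at $x$. Its zero set is

$$Z=\{(w,\lambda)\in X\times R^m_+\times R^l\times(0,1]:H(w,w^{(0)},\lambda)=0\}.$$

By the third row, $x\in X^0$ and $y>0$ everywhere on $Z$.

A *solution at infinity* is a sequence $x^{(k)}\in X$ with $\|x^{(k)}\|\to\infty$ such that, for each $\zeta\in X$, some $y^{(k)}\in R^m_+$ and $z^{(k)}\in R^l$ satisfy

$$\lim_{k\to\infty}(\zeta-x^{(k)})^T\big(\nabla f(x^{(k)})+\nabla u(x^{(k)})y^{(k)}+\nabla v(x^{(k)})z^{(k)}\big)\ge0.$$

As in [8, (11)], the limit may be $+\infty$. The assumptions of [8] are as follows.

**(A₁)** $X^0\ne\emptyset$, and there is no solution at infinity.

**(A₂)** For $x\in X$, a relation
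$$\sum_{i\in B(x)}\big(y_i\nabla u_i(x)+\alpha_i\xi_i(x)\big)+\nabla v(x)z+\eta(x)\beta=0$$
with $y_i,\alpha_i\ge0$ and $z,\beta\in R^l$ holds only if all its coefficients vanish.

**(A₃)** For $x\in X$, the only point of $X$ of the form $x+\sum_{i\in B(x)}y_i\xi_i(x)+\eta(x)z$, with $y_i\ge0$ and $z\in R^l$, is $x$.

**(A₄)** For $x\in X$, the matrix $\nabla v(x)$ has rank $l$ and $\nabla v(x)^T\eta(x)$ is invertible.

**(A₅)** For each $x\in X^0$ there is $c\in R^m_{++}$ such that, for all $\zeta\in X$ and all $i,j$,
$$u_i(\zeta)-u_i(x)\ge c_i(\zeta-x)^T\xi_i(x),\qquad v_j(\zeta)-v_j(x)\ge(\zeta-x)^T\eta_j(x).$$

In [8], the factor $c_i$ is written $y_i$, and neither $x$ nor $y$ is quantified. The form above follows whether the inequality is required for all positive $y$, for one positive $y$, or for the pairs $(x,y)$ on the homotopy paths. Our proof therefore covers each of these readings.

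Besides the Lagrange multiplier rule and the implicit function theorem, the proof uses two standard facts.

- The critical values of a $C^2$ map from an open subset of $R^{N+1}$ to $R^N$ form a null set (Sard [11]).
- A connected one-dimensional manifold, possibly with boundary, is diffeomorphic to a circle or an interval [12, Appendix].

**Lemma 2.1** *Assume (A₁), (A₂) and (A₅). Then $l=0$. Moreover, for $x\in X^0$, $\zeta\in X$ and $c$ as in (A₅),*

$$\nabla u_i(x)=c_i\xi_i(x),\qquad u_i(\zeta)-u_i(x)\ge(\zeta-x)^T\nabla u_i(x).\tag{4}$$

*Proof* Fix $x\in X^0$ and suppose that $l\ge1$. Near $x$, the set $X$ coincides with $\{v=0\}$. By (A₅), the function $\zeta\mapsto(\zeta-x)^T\eta_1(x)$ is nonpositive on $X$, so it attains its maximum over $X$ at $x$. The Lagrange multiplier rule makes $\eta_1(x),\nabla v_1(x),\dots,\nabla v_l(x)$ linearly dependent, contrary to (A₂).

Hence $l=0$ and $X^0$ is open. By (A₅), the function $\zeta\mapsto u_i(\zeta)-c_i\zeta^T\xi_i(x)$ has a local minimum at $x$. Its gradient vanishes there, which is the equality in (4). Substituting this equality into (A₅) gives the inequality. □

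**Lemma 2.2** *Let $l=0$. For almost all $w^{(0)}\in X^0\times R^m_{++}$, the set $Z$ is a one-dimensional $C^2$ manifold whose only boundary point is $(w^{(0)},1)$.*

*Proof* Let $\Omega=X^0\times R^m_{++}$. Define a $C^2$ map $\Phi:\Omega\times(0,\infty)\to R^{n+m}$ by

$$\Phi(w,\lambda)=\Big(x+\frac{1-\lambda}{\lambda}\big[\nabla f+\nabla u\,y+\lambda\xi y^2\big],\ -\frac1\lambda Yu(x)\Big).$$

The map $\varphi(w)=\Phi(w,1)=(x,-Yu(x))$ is a diffeomorphism of $\Omega$ onto itself, and

$$Z=\{(w,\lambda):\Phi(w,\lambda)=\varphi(w^{(0)}),\ \lambda\le1\}.$$

Diffeomorphisms preserve null sets. By Sard's theorem, $\varphi(w^{(0)})$ is therefore a regular value of $\Phi$ for almost all $w^{(0)}$, and then its level set is a one-dimensional manifold. Since $\varphi$ is a diffeomorphism, this manifold meets $\{\lambda=1\}$ only at $(w^{(0)},1)$, and does so transversally. □

**Lemma 2.3** *Assume (A₁), (A₂) and (A₅). Then $Z$ is bounded for every starting point.*

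*Proof* Since $l=0$, the only point of $Z$ with $\lambda=1$ is $(w^{(0)},1)$. At any other point put

$$t=\frac{\lambda}{1-\lambda}>0,\qquad g_i=y_i\nabla u_i(x)+\lambda y_i^2\xi_i(x).$$

By (4), $g_i=p_i\nabla u_i(x)$ with $p_i=y_i+\lambda y_i^2/c_i\ge y_i$. The first row of (3) becomes

$$\nabla f(x)+\nabla u(x)p=t\,(x^{(0)}-x).\tag{5}$$

*Bound for $x$.* Suppose that $\|x^{(k)}\|\to\infty$ along a sequence in $Z$. Pass to a subsequence on which $t_k\|x^{(k)}\|^2\to L\in[0,\infty]$. For every $\zeta\in X$, (5) gives

$$(\zeta-x^{(k)})^T\big(\nabla f(x^{(k)})+\nabla u(x^{(k)})p^{(k)}\big)=t_k\|x^{(k)}\|^2(1+o(1))\to L.$$

Thus $(x^{(k)})$ is a solution at infinity, contrary to (A₁).

*Bound for $y$.* Put $T_i=(x-x^{(0)})^Tg_i$. Since $x$ is bounded, (5) gives a constant $C$, independent of the point of $Z$, with

$$\sum_iT_i\le(x^{(0)}-x)^T\nabla f(x)\le C.$$

By the definition of $g_i$, we may enlarge $C$ so that $|T_i|\le C$ whenever $y_i\le2y_i^{(0)}$. If instead $y_i>2y_i^{(0)}$, the third row of (3) gives $u_i(x)\ge\frac12u_i(x^{(0)})$. Then (4) with $\zeta=x^{(0)}$ yields

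$$T_i\ge p_i\big(u_i(x)-u_i(x^{(0)})\big)\ge\tfrac12y_i|u_i(x^{(0)})|.$$

Every $T_i$ is thus at least $-C$, so every $T_i$ is at most $mC$. Hence

$$y_i\le\max\big\{2y_i^{(0)},\ 2mC/|u_i(x^{(0)})|\big\}.\qquad\square$$

**Theorem 2.1** *Let $f,u_i,v_j$ be $C^3$, let $\xi_i,\eta_j$ be $C^2$, and assume (A₁)–(A₅). For almost every starting point $w^{(0)}$, there is an embedded $C^1$ curve $(w(s),\lambda(s))$, $0\le s<\infty$, in $Z$ with*

$$H(w(s),w^{(0)},\lambda(s))=0,\qquad (w(0),\lambda(0))=(w^{(0)},1).$$

*The curve is bounded, and $\lambda(s)\to0$ as $s\to\infty$. In particular, $w(s)$ has limit points as $s\to\infty$. Every such point $w^*=(x^*,y^*,z^*)$ solves (2), so $x^*$ is a K-K-T point of (1).*

*Proof* By Lemmas 2.1 and 2.2, for almost every $w^{(0)}$ the component $\Gamma$ of $Z$ through $(w^{(0)},1)$ is a connected one-dimensional manifold with exactly one boundary point. Parametrize it by a diffeomorphism from $[0,\infty)$.

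For $\varepsilon>0$, the set $Z\cap\{\lambda\ge\varepsilon\}$ is closed by its definition and bounded by Lemma 2.3. Components are closed, so $\Gamma\cap\{\lambda\ge\varepsilon\}$ is compact. It therefore corresponds to a compact set of parameters $s$, which proves that $\lambda(s)\to0$.

Limit points exist because $Z$ is bounded. Each lies in $X\times R^m_+\times R^l$ and satisfies $H(w^*,w^{(0)},0)=0$ by continuity. This is (2). □

The proof of the main theorem is now complete. It used neither (A₃) nor (A₄), and it used (A₂) only to obtain $l=0$.

**Remark 2.1** The assumptions also force $X$ to be convex. Let $x\in X^0$, $\zeta\in X$ and $x_\tau=(1-\tau)x+\tau\zeta$. While $x_\tau\in X^0$, apply (4) at $x_\tau$ to both endpoints and average. This gives

$$u_i(x_\tau)\le(1-\tau)u_i(x)+\tau u_i(\zeta)\le(1-\tau)u_i(x).$$

So the segment cannot leave $X^0$ before $\tau=1$. Hence $X^0$ is convex and $X$ is its closure.

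To admit non-convex sets, one must therefore weaken the assumptions. We use the following conditions.

**(A₂′)** For $x\in X$ and $\lambda\in[0,1]$, a relation
$$\sum_{i\in B(x)}\big(\alpha_i\nabla u_i(x)+\beta_i\xi_i(x)\big)+[(1-\lambda)\nabla v(x)+\lambda\eta(x)]z=0$$
with $\alpha_i,\beta_i\ge0$ holds only if all $\alpha_i$, $\beta_i$ and $z$ vanish.

**(A₅′)** For all $x\in X^0$ of sufficiently large norm, the vectors $\xi_i(x)$ and $\pm\eta_j(x)$ lie in the cone $\{\nabla u(x)p+\nabla v(x)q:p\in R^m_+,\ q\in R^l\}$.

Both follow from (A₁)–(A₅), the first directly and the second by Lemma 2.1. In this setting the Slater estimate is replaced by a condensed form of the normal cone argument of [4, 8].

**Theorem 2.2** *Keep the smoothness hypotheses of Theorem 2.1, and assume (A₁), (A₂′), (A₃), (A₄) and (A₅′). Then the conclusion of Theorem 2.1 holds for every starting point such that $D_{(w,\lambda)}H$ has full row rank on $Z$. If $l=0$, it holds for almost every starting point.*

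*Proof* At $\lambda=1$, the first row of (3) reads $x+\eta(x)z=x^{(0)}$. So (A₃) gives $x=x^{(0)}$, (A₄) gives $z=0$, and the third row gives $y=y^{(0)}$. A kernel vector of $D_wH$ at this point satisfies $\dot x+\eta\dot z=0$ and $\nabla v^T\dot x=0$. Thus $\dot z=0$ and $\dot x=0$ by (A₄), and $\dot y=0$ by the third row. The rank hypothesis therefore makes $Z$ a one-dimensional manifold whose only boundary point is $(w^{(0)},1)$. For $l=0$, Lemma 2.2 gives this for almost every $w^{(0)}$. By the proof of Theorem 2.1, it remains only to bound $Z$.

For large $\|x\|$, (A₅′) puts the first row in the form (5), with $p\ge0$ and an extra term $\nabla v(x)q$ on the left. So $x$ is bounded exactly as in Lemma 2.3.

Suppose that $\|(y,z)\|\to\infty$ along a sequence in $Z$ with $(x,\lambda)\to(\bar x,\bar\lambda)$. Put $\alpha=(1-\lambda)y$ and $\beta=\lambda(1-\lambda)y^2$. Then

$$\nabla u\,\alpha+\xi\beta+[(1-\lambda)\nabla v+\lambda\eta]z=\lambda(x^{(0)}-x)-(1-\lambda)\nabla f.\tag{6}$$

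For $i\notin B(\bar x)$, the third row of (3) bounds $y_i$. It follows that $(\alpha,\beta,z)$ is bounded, since otherwise dividing (6) by its norm and passing to a subsequential limit would contradict (A₂′).

Hence $\|y\|\to\infty$, which forces $\bar\lambda=1$ and $B(\bar x)\ne\emptyset$. Now $\alpha_i^2=(1-\lambda)\beta_i/\lambda\to0$ for all $i$, and $\beta_i\to0$ for $i\notin B(\bar x)$. A subsequential limit of (6) gives

$$x^{(0)}=\bar x+\sum_{i\in B(\bar x)}\bar\beta_i\xi_i(\bar x)+\eta(\bar x)\bar z,\qquad\bar\beta_i\ge0.$$

By (A₃), $\bar x=x^{(0)}\in X^0$, contrary to $B(\bar x)\neq\emptyset$. □

**Example 2.1** Let $\chi:R\to[0,1)$ be smooth with compact support. Take $n=2$, $m=1$, $l=0$ and

$$f(x)=\|x\|^2,\qquad u(x)=x_2^2-1+\chi(x_1),\qquad\xi(x)=(0,2x_2)^T.$$

For large $x\in X$ we have $\xi=\nabla u$, and $-x^T(\nabla f+y\nabla u)\le-2\|x\|^2$ for all $y\ge0$. This gives (A₅′), and it gives (A₁) with $\zeta=0$. Where $u=0$, the vectors $\nabla u$ and $\xi$ have the same nonzero second component, and $u$ increases along the ray in direction $\xi$. This gives (A₂) and (A₃), and (A₄) is void.

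So Theorem 2.2 applies. The set $X$ is unbounded, and it is non-convex if $\chi\not\equiv0$. If $\chi\equiv0$, then (A₅) holds with $c=1$ and Theorem 2.1 applies as well.

## 3 Algorithmic analysis

The curve can be traced by a predictor-corrector method, as in [8, 13]. The next result justifies stopping when $\lambda$ is small, and gives two situations in which the whole path converges.

**Theorem 3.1** *Along a curve given by Theorem 2.1 or 2.2, there is a constant $C$ such that*

$$\|\nabla f(x)+\nabla u(x)y+\nabla v(x)z\|+\|Yu(x)\|\le C\lambda.$$

*Moreover, $w(s)$ converges if the solution set of (2) is totally disconnected, or if $f,u,v,\xi,\eta$ are real analytic on $R^n$.*

*Proof* The difference $H(w,w^{(0)},0)-H(w,w^{(0)},\lambda)$ is $\lambda$ times a continuous function of $(w,\lambda)$. Since the curve is bounded, the estimate follows.

The limit set of the bounded curve $w(s)$ is connected and consists of solutions of (2). It is therefore a single point in the first case. In the second case, $Z$ is a bounded semianalytic set of dimension one. For such a set, $\overline Z\setminus Z$ is finite [14]. Every limit point $(w^*,0)$ belongs to $\overline Z\setminus Z$, so there is only one. □

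Some additional hypothesis is needed for convergence. The next example adapts the "Mexican hat" construction for descent methods, which goes back to Curry (see [15]). For non-convergent central paths, see [16].

**Example 3.1** Take $n=2$, $m=1$, $l=0$, $u\equiv-1$ and $\xi\equiv0$. Then $X=X^0=R^2$, and (A₂)–(A₅) hold with any choice of $c$. In polar coordinates $(r,\theta)$, let $f=0$ for $r\le1$, and for $r>1$ let

$$f=e^{r-\rho}(2+\sin\psi),\qquad\rho=\frac1{r-1},\qquad\psi=\theta+3\rho.$$

The factor $e^{-\rho}$ makes $f$ a $C^\infty$ function on $R^2$. For $r>1$,

$$f_r=e^{r-\rho}\big[(1+\rho^2)(2+\sin\psi)-3\rho^2\cos\psi\big],\qquad f_\theta=e^{r-\rho}\cos\psi.\tag{7}$$

Here $f_\theta=0$ implies $f_r>0$, so the critical set of $f$ is the closed unit disc. For $r\ge3$, the bracket in (7) is at least $1/2$. Thus $-x^T\nabla f(x)\to-\infty$ as $\|x\|\to\infty$, and (A₁) holds with $\zeta=0$.

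Let $\|x^{(0)}\|>1$. Suppose that a continuous curve in $Z$ has $\lambda(s)\to0$ and $x(s)\to x^*$. Along it,

$$(1-\lambda)\nabla f(x)=\lambda(x^{(0)}-x).$$

This equation excludes $\|x(s)\|\le1$ and gives $\nabla f(x^*)=0$, so $\|x^*\|=1$. It also shows that the unit vector $\nabla f/\|\nabla f\|$ converges along the curve, to $(x^{(0)}-x^*)/\|x^{(0)}-x^*\|$.

On the other hand, a continuous branch of $\theta(s)$ converges while $\rho(s)\to\infty$, so $\psi(s)\to\infty$. Hence $\cos\psi$ takes each of the values $0$ and $1$ at arbitrarily large $s$. By (7), the unit gradient tends to $x^*$ along the first set of times and to $-x^*$ along the second. This is a contradiction.

Thus $x(s)$ fails to converge for every starting point with $\|x^{(0)}\|>1$, although (A₁)–(A₅) hold.

## 4 Conclusions

The theorem of Su, Li and Xu, understood in terms of limit points, follows from a first-order condition, Sard's theorem and two estimates drawn from equation (5). Example 3.1 shows that limit points cannot be replaced by a limit under the same assumptions. Those assumptions allow only convex feasible sets without equality constraints. Theorem 2.2 reaches non-convex sets, for almost every starting point when $l=0$ and under a rank hypothesis when $l>0$. We do not claim that the rank hypothesis holds for almost every starting point when $l>0$.
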